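# On the Thrashing Threshold of Two-Phase Locking and the Critical Deadlock Detection Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Deadlock detection has been scheduled on the basis of a postulated formation rate and a postulated law of deadlock growth. This paper derives the schedule from the locking protocol itself. We study $n$ processes whose transactions take $k$ exclusive locks among $D$ uniformly accessed items, as $n\to\infty$ with $k$ and $n/D$ fixed. Steps are exponential, queues are first-come-first-served, a transaction commits upon its last grant, and each deadlock costs one victim. The system starts from a balanced conflict-free state.

We determine the exact load at which this system thrashes. As $n\to\infty$ and then $t\to\infty$, the fraction of running processes has an explicit positive limit up to that load and tends to zero above it, under every detection schedule. For $k=2$ it drops from $4/5$ to $0$ at $n/D=5/16$. We also prove that deadlock formation is asymptotically Poisson.

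Below the critical load, the detection interval has a sharp threshold $(\ln n)/\gamma$, with $\gamma$ explicit. With high probability, a period $\theta\ln n$ preserves full throughput for a polynomially long time if $\theta<1/\gamma$, and brings the running fraction arbitrarily close to zero within time $O(\ln n)$ if $\theta>1/\gamma$. For a range of periods, this collapse occurs even though the first detection removes every deadlock while throughput is still normal.

**Keywords/Index Terms:** Deadlock detection scheduling, Two-phase locking, Thrashing, Deadlock formation rate, Deadlock persistence time

## 1 Introduction

A system that lets processes wait for locks has to look for deadlocks from time to time. Each search costs messages. Each postponement lets existing deadlocks capture more processes, together with the locks those processes hold.

Ling, Chen and Chiang [1] turned this tradeoff into an optimization problem. They assumed that deadlocks arrive as a Poisson process of rate $\lambda$ and grow independently along a given curve, and obtained a cost-minimizing frequency of $O((\lambda n)^{1/3})$. They left open how to determine the rate and whether the Poisson assumption holds. Behind these questions lies a more basic one: how long can a locking system go without deadlock detection? To answer it, one must first know at which loads the system works even with perfect detection.

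This paper answers these questions for the model of dynamic two-phase locking specified in Section 3. The model has fixed-length transactions, exclusive locks, uniform access, exponential steps, commit upon the last grant, one victim per deadlock, and a balanced conflict-free start. Its load $\kappa=(k-1)n/(2D)<1$ is held fixed as $n\to\infty$.

First, there is an explicit critical load $\kappa_c$, the same for all detection schedules, at which the long-time throughput of the limiting system falls discontinuously to zero. Deadlocks form as a Poisson process in the limit, at an explicit rate (Theorem 1).

Second, for $\kappa<\kappa_c$ there is an explicit $\gamma$ such that a detection period $\theta\ln n$ is harmless for a polynomially long time if $\theta<1/\gamma$ (Theorem 2), and causes a collapse if $\theta>1/\gamma$ (Theorem 3).

An unresolved deadlock initially grows at exponential rate $\kappa$, so one might expect the critical period to be $(\ln n)/\kappa$. In fact $\gamma>\kappa$. Breaking a cycle leaves behind long waiting chains, and these continue to capture processes while they drain.

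Section 2 reviews earlier work. Section 3 defines the model and the state variable used throughout. Section 4 contains the theorems and their proofs. Section 5 discusses their scope.

## 2 Background

Gray *et al.* [2] estimated the probabilities of waiting and of deadlock at light load. Massey [3] supported these estimates with a probabilistic model, and Thomasian and Ryu [4] refined them. Compton and Ravishankar [5] computed the expected time to the first deadlock when resources are never released.

Thrashing under dynamic locking has been studied through mean-value approximations and simulation. Tay, Goodman and Suri [6] placed its onset near $k^2n/D=1.5$. Thomasian [7] placed it where an approximate cubic equation loses its relevant root. These remain the criteria given in the recent survey [8]. The models described there have one more processing step than ours, between the last grant and the commit. We know of no earlier proof of an exact thrashing threshold for dynamic locking, or of a critical detection interval.

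Rigorous results exist for static locking, where all locks are claimed in advance and deadlocks cannot occur. Tsitsiklis, Papadimitriou and Humblet [9] studied its stability through a precedence-based queue. The related birth-and-assassination process of Aldous and Krebs [10], studied further by Bordenave [11], describes a race between the growth of a tree and its removal from the root. The same kind of race underlies Theorem 3.

Our limiting equation belongs to the family containing the Derrida–Retaux model [12] and parking on trees. Aldous, Contat, Curien and Hénard [13] located a discontinuous transition for parking on the binary tree using the kernel method [14]. The double-root argument in Lemma 2 is a form of that method, and Lemma 3 follows the martingale approach of Kurtz [15]. Our contribution is the reduction of two-phase locking to a monotone equation of this family, and the analysis of the finite system on the time scale where a single deadlock matters.

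Besides Cramér's theorem and the usual martingale inequalities, we use three standard facts.

- *Pringsheim's theorem.* A power series with nonnegative coefficients and finite radius of convergence $R$ is singular at $R$.
- *Poisson convergence* [16]. If the compensators of simple point processes converge in probability to a continuous deterministic function, the processes converge to the Poisson process with that mean function.
- *Freedman's inequality* [17], in continuous time. A martingale started at zero, with jumps bounded by $J$ and predictable quadratic variation at most $V$, exceeds $x$ with probability at most $\exp(-x^2/(2V+2Jx))$.

## 3 Deadlock Persistence Time and Backlog

Fix an integer $k\ge2$ and a number $\nu>0$ such that

$$\kappa=(k-1)\nu/2<1,\qquad\text{and put } c=1-\kappa .$$

**Definition 1.** The *locking system* has $n$ processes and $D=\lfloor n/\nu\rfloor$ items. At rate 1, each running process requests an item chosen uniformly among those it does not hold. If the item is locked, the process waits in a first-come-first-served line. When a process obtains its $k$th lock, it commits, releases all its locks, and begins a new transaction.

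A *deadlock* is a cycle of processes, each waiting for an item held by the next. A *detection* instantly aborts one process on each such cycle. The victim leaves its line, releases its locks, and begins a new transaction with fresh random requests. Detection times and victims may depend on the past in any way. The *persistence time* of a deadlock is the time since it formed.

The *residual* $y(v)\in\{0,\dots,k-1\}$ of a process $v$ is the number of requests its transaction has yet to make, modulo $k$. It is zero for a process that has made no request and for one waiting for its last lock.

Initially all processes are running, and each residual is shared by $n/k+O(1)$ of them. A process of residual $y\ge1$ then holds $k-y$ items. We write $p_n(t)$ for the fraction of running processes. It measures throughput, since requests are issued at total rate $np_n(t)$.

**Definition 2.** Processes and items are both called *tokens*. The *parent* of a waiting process is the process just ahead of it in its line, counting the holder as first. The parent of a locked item is the last process in its line. The *chain* of a token is the sequence of its ancestors. A token is *frozen* if its chain reaches a cycle. The *backlog* $b(a)$ of a token $a$ is the sum of the residuals along its chain, and is $\infty$ if $a$ is frozen.

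Every process has at most $k$ children. The processes and locked items form components, each of which is either frozen or a tree with a running root. A running root with children has a positive residual. Hence the tokens of backlog zero are exactly the running processes and the free items.

A frozen component contains one deadlock, and one abort unfreezes it. When needed, we view a frozen component as a tree by omitting the edge that closed its cycle.

**Lemma 1.** *Suppose a running process $w$ requests an item $x$, and let $y'=y(w)-1 \bmod k$. If $x$ belongs to the tree of $w$, that tree freezes. Otherwise*

$$b(a)\mapsto (b(a)-1)^++b(x)\quad\text{for all $a$ in the tree of $w$},\qquad b(x)\mapsto b(x)+y',$$

*and no other backlog changes.* ▲

Proof: If $x$ is locked, then $w$ takes the place of $x$ in the forest, $x$ becomes a child of $w$, and the residual of $w$ becomes $y'$. This gives both assertions in that case. If $x$ is free and $y'\ne0$, then $x$ becomes a child of the root $w$.

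If $x$ is free and $y'=0$, then $w$ commits, and every chain in its tree loses a residual of 1. Processes that commit in the ensuing cascade have residual zero, so they change no backlog. ■

In particular, deadlocks form at total rate at most $D/(D-k)\le 2$.

We abbreviate "with probability tending to one" to w.h.p. Random $o(1)$ terms tend to zero in probability, uniformly over the times considered. The *drift* of a process is the rate of its compensator. Once an estimate has been shown to hold w.h.p., we stop the system at its first failure, so that it may be used in later drift computations. The letter $C$ denotes varying constants independent of $n$.

## 4 Mathematical Formulation

We first solve a limiting equation and then connect it to the finite system. For $z>1$ define

$$U(z)=\frac{1+z+\dots+z^{k-1}}k,\qquad \Gamma(z)=\frac{U(z)-1}{zU'(z)+U(z)-1},\qquad K(z)=1-z(1-\Gamma(z))^2 .$$

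The *critical load* is $\kappa_c=\max_{z>1}K(z)$. For $\kappa\le\kappa_c$, let $z_*$ be the least root of $K(z)=\kappa$ in $(1,\infty)$, and put

$$\gamma=\Gamma(z_*),\qquad p_*=\frac{\gamma^2}{\nu\,(U(z_*)-1)} .$$

We also need the polynomial

$$m(z)=\frac\nu k\sum_{y=1}^{k-1}(k-y)z^y,\qquad\text{which satisfies}\quad m(1)=\kappa,\quad (1-1/z)\,m=\nu(U-1). \tag{1}$$

For a power series $f$, let $\|f\|$ be the sum of the absolute values of its coefficients, and let $f^-=(f-f(0))/z$. The limiting equation is

$$\partial_tP_t=Q_tG_t-P_t,\qquad P_0=1,\qquad\text{where } p(t)=P_t(0),\quad Q_t=P_t^-+p(t),\quad G_t=c+mP_t. \tag{2}$$

This is a quadratic differential equation in the norm $\|\cdot\|$. Its solution is the generating function of a variable $X_t$ that jumps at rate 1 to $(X_t-1)^++H$, where $H$ is independent with generating function $G_t$.

The map $P\mapsto QG$ is stochastically increasing in both $P$ and $\kappa$. By Euler approximation, so is the flow of (2). Since $X_0=0$, the variable $X_t$ increases stochastically in $t$ and in $\kappa$.

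Define $\rho_t=mQ_t$ and $\Lambda_t=\rho_t+G_t/z-1$. From (1) and (2),

$$\rho_t=\frac{G_t-c}z+\nu p(t)(U-1),\qquad \partial_tG_t=(G_t-c)\Big(\frac{G_t}z-1\Big)+\nu p(t)(U-1)G_t. \tag{3}$$

For $z\ge1$, the values $G_t(z)$, $\rho_t(z)$ and $\Lambda_t(z)$ are nondecreasing in $t$. We write $P,Q,G,\rho,\Lambda$ for the coefficientwise limits as $t\to\infty$.

**Lemma 2.** *We have $0<\kappa_c\le5/32$. If $\kappa>\kappa_c$, then $p(t)\to0$. If $\kappa\le\kappa_c$, then $P(1)=1$ and $p(t)\to p_*$. If $\kappa<\kappa_c$, then $P$ has radius of convergence greater than $z_*$, and*

$$\Lambda(z_*)=0,\qquad \Lambda'(z_*)<0,\qquad \rho(z_*)=\gamma>\kappa .$$ ▲

Proof: *The shape of $K$.* Put $z=e^s$, $\varphi(s)=U(e^s)-1$ and $r=\varphi/\varphi'$. Then $1-K=z/(1+r)^2$, and

$$\frac d{ds}\ln(1-K)=\frac{1+r-2r'}{1+r}=\frac{r\,(1+2\varphi''/\varphi')-1}{1+r}.$$

The numerator is negative near $s=0$. At any of its zeros, $r'=(1+r)/2>0$. Also $\varphi''/\varphi'$ is nondecreasing, because $\varphi'$ is log-convex. So the numerator has a positive derivative at each zero, and therefore has at most one zero.

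Convexity of $U$ gives $r\le1-1/z$, whence $1-K\ge z^3/(2z-1)^2\ge 27/32$. Thus $K$ rises from $0$ to a single maximum $\kappa_c\le5/32$ and then falls, with $K'\neq0$ away from the maximum.

*Identification of the limit.* Passing to the limit in (2) gives $P=QG$. At $z=1$ this forces $P(1)\in\{0,1\}$. Call the load *good* if $P(1)=1$. At any other load, $p(t)\to0$.

Let $\kappa>0$ be good. Then $p=P(0)>0$, since otherwise $P=QG$ would give $G=z$, whereas $G(0)=c$. Put $w=p(z-1)m$ and $S=z\Lambda=2mP+c+w-z$. The equation $P=QG$ becomes

$$S^2=(z-c-w)^2-4cw=\big(z-(\sqrt c+\sqrt w)^2\big)\big(z-(\sqrt c-\sqrt w)^2\big), \tag{4}$$

with the factorization taken for $z\ge1$. The first zero $z_1>1$ of the right side is the least solution of $\psi(z)=p$, where

$$\psi(z)=\frac{(\sqrt z-\sqrt c)^2}{(z-1)m(z)},\qquad \psi(1+)=\infty,\quad\psi(\infty)=0 .$$

The second factor in (4) is positive at $z_1$. Since $S(1)=\kappa>0$, Pringsheim's theorem shows that $P$ converges on $[1,z_1)$ and that $S$ is the positive square root there.

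If $\psi'(z_1)\ne0$, the zero is simple, and $S'(z)\to-\infty$ as $z\uparrow z_1$. This is impossible because $mP$ is increasing. Hence $\psi'(z_1)=0$. By (1),

$$\frac{z\psi'}\psi=\frac1{1-\sqrt{c/z}}-\frac1\Gamma ,$$

which is $K-\kappa$ times a smooth positive function. Therefore $\kappa\le\kappa_c$. If $K=\kappa$ has two roots, then $\psi$ increases between them, so the larger root cannot be $z_1$. Thus $z_1=z_*$, $\gamma=1-\sqrt{c/z_*}$, and $p=\psi(z_*)=p_*$.

The equality $S(z_*)=0$ gives $G(z_*)=\sqrt{cz_*}$. Hence $\rho(z_*)=\gamma=1-c/G(z_*)>\kappa$. If $\kappa<\kappa_c$, then $K'(z_*)>0$, so the zero of (4) is exactly double. Then $S$ continues analytically through $z_*$ with negative derivative, and Pringsheim's theorem gives the assertion about the radius.

*Every $\kappa\le\kappa_c$ is good.* By monotonicity, the good loads form an interval. It contains $\kappa=0$, where $P=1$ and $\Lambda=1/z-1$. Its supremum $\kappa_0$ is good, because $p(t)$ is continuous in $\kappa$, and $p_*$ is continuous and positive on $(0,\kappa_c]$.

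Suppose $\kappa_0<\kappa_c$. Choose $z>1$ at which $P(z)<\infty$ and $\Lambda(z)<0$ for the load $\kappa_0$. At any load, as long as $x=P_t(z)$ has not blown up, it solves

$$x'=\big(x+p(t)(z-1)\big)(c+mx)/z-x .$$

The right side increases with $p(t)$, and $p(t)$ decreases with $\kappa$. Its derivative in $x$ along the solution for $\kappa_0$ is $\Lambda_t(z)\le\Lambda(z)$. So for $\kappa>\kappa_0$, the difference $d\ge0$ between the two solutions satisfies

$$d'\le\Lambda(z)d+Cd^2+C(\kappa-\kappa_0)$$

while $d\le1$. If $\kappa-\kappa_0$ is small, $d$ stays small forever. Then $\kappa$ is good, a contradiction. ■

The next lemma shows that the locking system obeys (2). It rests on an identity between the backlogs of items and those of processes. Given $L\ge k$, define

$$\hat P_y=\frac kn\sum_{v:\,y(v)=y}z^{b(v)},\qquad \hat P=\frac1k\sum_{y=0}^{k-1}\hat P_y,\qquad \hat G=\frac1D\sum_{x}z^{b(x)},$$

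where the sums run over processes $v$ and items $x$ of backlog at most $3L$.

**Lemma 3.** *Let $t_n\ge1$, $L=L_n$, $\beta_n$ and $q_n\ge1/n$ satisfy $t_n^4(\beta_n+L\sqrt{q_n})\to0$. Suppose that, before a stopping time $\sigma\le t_n$, at most $\beta_nn$ tokens have backlog above $L$ and no component has more than $q_nn$ tokens. Then the following hold before $\sigma$.*

*(i) $\|\hat P_y-\hat P\|=o(1)$ for every $y$, and $\|\hat G-c-m\hat P\|=o(1)$.*

*(ii) $\|\hat P-P_t\|=o(1)$ on every bounded time interval.*

*(iii) For each fixed $i$, the fraction of processes with backlog above $i$ is at least $\Pr(X_t>i)-o(1)$.* ▲

Proof: By Lemma 1, with indices taken modulo $k$, the drifts are

$$\begin{aligned}
\hat P_y:&\quad \big(\hat P_y^-+\hat P_{y+1}(0)\big)\hat G-\hat P_y,\\
\hat G:&\quad \hat G^-\hat G-\big(\hat G-\hat G(0)\big)+\frac\nu k\sum_y\hat P_{y+1}(0)(z^y-1)\hat G .
\end{aligned} \tag{5}$$

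These formulas hold up to an error of norm $O(\beta_n+q_n)$, caused by the truncation and by requests within a tree.

Each of the $O(L)$ coefficients has quadratic variation rate $O(q_n)$. There are $O(t_n)$ aborts in expectation, and each changes the series by $O(\beta_n)$. By Doob's inequality, the integral form of (5) therefore holds with a uniform error $\epsilon_n$ that is $O(t_n(\beta_n+L\sqrt{q_n}))$ in probability. We include the initial rounding error in $\epsilon_n$.

We use the following fact. If $f(t)=\int_0^t(A_s-1)f(s)\,ds+E(t)$ for linear operators $A_s$ of norm at most one, then

$$\|f(t)\|\le(1+2t)\sup_{s\le t}\|E(s)\|.$$

Indeed, $f-E$ solves a nonexpansive linear equation with forcing $(A_t-1)E$.

The differences $e_y=\hat P_y-\hat P$ have drift $(e_y^-+e_{y+1}(0))\hat G-e_y$. This has the above form in the norm $\sum_y\|e_y\|$. Hence $\|e_y\|=O(t_n\epsilon_n)$.

Next put $\Delta=\hat G-\hat G(0)-m\hat P$, so that $\hat G^-=\Delta^-+m\hat P^-+m\hat P(0)/z$. Substituting this into (5) and using (1), the drift of $\hat G-m\hat P$ is

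$$\Delta^-\hat G-\Delta+O\Big(\sum_y\|e_y\|\Big).$$

Deleting the constant term does not increase norms, so $\|\Delta\|=O(t_n^3\epsilon_n)=o(1)$. Evaluation at $z=1$ gives $\hat G(0)=c+o(1)$. This proves (i).

By (i), on every window of fixed length $u$, the series $\hat P$ solves the differential equation in (2) up to $o(1)$. Gronwall's inequality gives (ii). Applied on $[t-u,t]$, together with monotonicity of the flow, it bounds the fraction in (iii) below by $\Pr(X_u>i)-o(1)$. Letting $u\to\infty$ proves (iii). ■

We can now locate the thrashing point and determine the law of deadlock formation.

**Theorem 1.** *Consider the locking system of Section 3 under any detection schedule, including immediate detection and no detection.*

*(a) On every bounded time interval, $p_n(t)\to p(t)$ uniformly in probability. Moreover,*

$$\lim_{t\to\infty}p(t)=\begin{cases}p_*>0,&\kappa\le\kappa_c,\\0,&\kappa>\kappa_c.\end{cases}$$

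*(b) On every bounded time interval, the deadlock formation times converge in distribution to a Poisson process of intensity $\kappa(1-p(t))$. For $\kappa\le\kappa_c$, this intensity tends to $\lambda=\kappa(1-p_*)$ as $t\to\infty$.* ▲

Proof: A tree $\tau$ joins a component $\tau'$ at rate at most $|\tau'|/(D-k)$. Taking a free item adds one token, while commits and aborts only split or shrink components. So the drift of $\sum_\tau|\tau|^2$ is at most $C\sum_\tau|\tau|^2$. W.h.p. this sum stays below $n^{1.1}$ on a bounded interval.

Components then have at most $n^{0.55}$ tokens, and at most $n^{0.9}$ tokens lie in components larger than $n^{0.2}$. The number of deadlocks is bounded in probability. Lemma 3 therefore applies with $L=\lceil kn^{0.2}\rceil$, $\beta_n=2n^{-0.1}$ and $q_n=n^{-0.45}$. Together with Lemma 2, it gives (a).

Up to $o(1)$, the deadlock intensity is the fraction of items that are locked, are not frozen, and are not held by a running process. By Lemma 3, the locked fraction is $\kappa+o(1)$. The fraction held by running processes is

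$$\frac\nu k\sum_{y\ge1}(k-y)\hat P_y(0)=\kappa p(t)+o(1).$$

The frozen fraction is $o(1)$. Hence the compensators converge, and (b) follows. ■

For $k=2$ we have $K(z)=1-z^3/(2z-1)^2$, which is largest at $z=3/2$. The critical ratio is thus $n/D=5/16$, and there $p_*=4/5$ and $\lambda=1/32$.

As $k\to\infty$, the function $kK(e^{s/k})$ converges locally uniformly to $2\phi(s)/\phi'(s)-s$, where $\phi(s)=(e^s-1)/s-1$. Since $K$ is unimodal, the critical value of $k^2n/D$ tends to

$$2\max_{s>0}\Big(\frac{2\phi(s)}{\phi'(s)}-s\Big)\approx0.874 .$$

This is well below the value $1.5$ suggested by approximations and finite simulations of the model in [6].

On bounded time intervals the detection schedule has no effect in the limit. We now turn to the logarithmic time scale, beginning with the schedules that suffice.

**Theorem 2.** *Let $\kappa<\kappa_c$ and $T=\theta\ln n$, with $\theta>0$ fixed.*

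*(a) If $\theta<1/\gamma$, there is $\delta>0$ such that, under every schedule that keeps persistence times at most $T$,*

$$\sup_{t\le n^\delta}|p_n(t)-p(t)|\to0\quad\text{in probability}.$$

*(b) If $\theta<1/\kappa$ and no detection occurs before $T$, then $\sup_{t<T}|p_n(t)-p(t)|\to0$ in probability.* ▲

Proof: We prove (a) first. By Lemma 2, we can fix $z$ slightly above $z_*$ and a number $\bar\rho>\rho(z)$ such that

$$\theta\bar\rho<1,\qquad \bar\rho+G(z)/z-1<0. \tag{6}$$

Then choose small positive constants $\varepsilon,\ \xi-1,\ \delta_1,\ \eta,\ \delta$, in this order. Put $L=\lfloor\delta_1\ln n\rfloor$.

*Colours and weights.* All tokens start white. A token turns red when its chain has more than $L$ processes, when it freezes, or when the root of its tree requests a red item. It turns white again when its backlog reaches zero. A tree contains at most $k^{L+1}$ white tokens.

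Let $\ell(a)$ be the length of the chain of $a$. Let $A$ and $B$ be the sums of $\xi^{\ell(a)}z^{b(a)}/D$ over white items and white processes, respectively.

Give an unfrozen token the weight $W(a)=z^{b(a)}$. For a frozen token put

$$W(a)=z^{\bar b(a)+kL}\,e^{\bar\rho\,(T-t_a)} .$$

Here $t_a$ is the persistence time of its deadlock, and $\bar b(a)$ is the sum of residuals along its chain when the closing edge is omitted. Let $R$ be the total weight of red items plus $\varepsilon$ times that of red processes.

We stop at time $n^\delta$, or when $R>\varepsilon n^{1-\eta}$, or when a tree containing a red token deadlocks. In the last case we leave that jump out of $R$. Before stopping there are at most $n^{1-\eta}$ red tokens. Thus Lemma 3 applies, with $kL$ in place of $L$ and $\beta_n=q_n=2n^{-\eta}$.

*White tokens.* By Lemmas 1 and 3, while $A\le z$, the drift of $A$ is at most

$$(A-c)(A/z-1)+\nu p(t)(U(z)-1)A+C(\xi-1)+o(1),$$

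apart from tokens returning to white. Those returns add only $O(n^{\delta-\eta})$ in expectation over the whole period. All other jumps are at most $Ck^L(\xi z^k)^L/n\le n^{-0.9}$, so their martingale part is $o(1)$.

Compare this with (3). When $d=A-G_t(z)$ is positive, its drift is at most

$$\Lambda(z)d+d^2+C(\xi-1)+o(1),\qquad\text{where }\Lambda(z)<0 .$$

Hence $A\le G_t(z)+\varepsilon$ w.h.p. The same argument with $\xi=1$ gives

$$\frac1D\sum_{x\text{ white item}}z^{b(x)}\le G_t(z)+o(1). \tag{7}$$

Likewise, $B$ has drift at most $(A/z-1+o(1))B+C$, with negligible noise. So w.h.p. $B$ stays below a constant independent of $\varepsilon$.

*Red tokens.* Requests contribute to the drift of $R$ in four ways.

1. The root above an unfrozen red token $a$ makes a request. The mean weight of an item is at most $A+R/D$. So the drift of $W(a)$ from this source is at most $\big((G(z)+2\varepsilon)/z-1\big)W(a)$.

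2. A red item $x$ is requested. Its weight is multiplied by $z^{y'}$, and the white tokens in the requesting tree turn red. By (3) and Lemma 3, this contributes at most
$$\Big(\frac{A-c}z+\nu p(t)(U(z)-1)+\varepsilon B+o(1)\Big)W(x)\le\bar\rho\,W(x).$$

3. A white item is requested, and some white chains become longer than $L$. For such a token, $z^b\le\xi^{-L}\xi^\ell z^b$. The bounds on $A$ and $B$ give a contribution of at most $Cn\xi^{-L}$.

4. A white tree deadlocks. This contributes at most $2k^{L+1}z^{2kL}n^{\theta\bar\rho}$.

For unfrozen tokens, the first two contributions have a nonpositive sum by (6). For frozen tokens, the second is cancelled by the decay of $e^{\bar\rho(T-t_a)}$. A detection does not increase $R$, because the residuals on a cycle total at most $kL$, so a new backlog is at most $\bar b+kL$.

The last two contributions total at most $n^{1-3\eta}$, by the choice of $\delta_1$ and $\eta$. The maximal inequality for supermartingales now gives $R\le n^{1-2\eta}$ w.h.p.

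*The system is not stopped early.* It remains to exclude a deadlock in a tree that contains a red token. Put $L'=\lfloor(\eta/2)\log_kn\rfloor$. An item in such a tree is red, or is white with a chain longer than $L'$, or has a chain of length at most $L'$. The number of these items is at most

$$n^{1-\eta}+Cn\xi^{-L'}+n^{1-\eta}k^{L'+1}\le n^{1-2\delta}.$$

So such deadlocks occur at rate $O(n^{-2\delta})$, and w.h.p. none occurs before $n^\delta$.

*Conclusion.* By Lemma 3, each tail probability of the backlog of a random item is at least the corresponding tail of $G_t$, up to $o(1)$. On the other hand, (7) bounds a positive combination of these tails from above, because

$$E z^H=1+(z-1)\sum_{i\ge0}z^i\Pr(H>i).$$

For $G_t$, this series converges uniformly in $t$. Hence each tail agrees with that of $G_t$ up to $o(1)$. The coefficients of $z$ in $\hat G$ and in $G_t$ are $\nu(k-1)p_n(t)/k+o(1)$ and $\nu(k-1)p(t)/k$. This proves (a).

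For (b), choose $z$ and $\bar\rho$ subject only to the second inequality in (6), and choose $\bar\kappa\in(\kappa,1/\theta)$. Give frozen tokens the weight $e^{\bar\kappa(T-t_a)}$. For a frozen $x$, the second contribution is now at most $(\kappa+C\varepsilon)W(x)\le\bar\kappa W(x)$. The fourth is at most $2k^{L+1}n^{\theta\bar\kappa}$. The rest of the proof is unchanged on $[0,T)$. ■

The converse needs two lemmas. In both, $\kappa<\kappa_c$, detections occur at the multiples of $T=\theta\ln n$, and time is restricted to $[0,C_0\ln n]$ for a fixed $C_0$. A process holds at most $k-1$ items and $\kappa\le5/32$, so more than half of the items are always free.

The first lemma shows that no single tree contains many tokens of small backlog, even far from equilibrium.

**Lemma 4.** *For every $\alpha>0$ there is $\delta>0$ such that w.h.p. the following hold throughout.*

*(i) If $S_\tau$ counts the tokens of a component $\tau$ with backlog at most $\delta\ln n$, then $\sum_\tau S_\tau^2\le n^{1+\alpha}$.*

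*(ii) Each abort reduces at most $n^{1/2+\alpha}$ backlogs to $\delta\ln n$ or less.* ▲

Proof: Let $g_i$ be the fraction of items with backlog $i$. Let $\mu D$ be the number of running processes whose next request is not their last. Put $I(t)=\int_0^t(g_1-\mu)\,ds$.

Give the edge above a process $v$ the length $y(v)$, and the edge above an item the length zero. Let $d$ be the resulting tree distance, with closing edges omitted. Fix a small $\zeta>0$. Put $\omega=e^{-I(t)}$ on items and $\omega=\zeta$ on processes, and define

$$\Pi=\sum_\tau\Pi_\tau,\qquad \Pi_\tau=\sum_{a,a'\in\tau}\omega(a)\omega(a')\zeta^{d(a,a')},\qquad V_a=\sum_{a'\in\tau}\omega(a')\zeta^{d(a,a')}\quad(a\in\tau).$$

The triangle inequality gives $V_a^2\le\Pi_\tau$. We stop if $\Pi>n^{3/2}$ or if $|I|$ exceeds a large constant.

By Lemma 1, $g_0$ has drift $g_0(g_1-\mu)+O(1/n)$. Items of backlog 1 in the same tree are at distance zero from each other. So, between detections, the quadratic variation rate of $g_0$ is $O((\Pi+n)/n^2)=O(n^{-1/2})$. It follows that $\ln g_0-I$ varies by $o(1)$ between detections. Since $g_0\ge1/2$ and there are boundedly many detections, w.h.p. $|I|$ stays below a constant independent of $\zeta$.

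Suppose the root $w$ of $\tau$ requests an item $x$ in another component. The change in $\Pi$ is at most

$$2V_x\Big(\sum_{a\in\tau}\omega(a)\zeta^{d(a,w)+y'}+\omega(x)(\zeta^{y'}-1)\Big)+C|\tau| .$$

For an item $a\in\tau$, the exponent $d(a,w)+y'$ equals $b(a)-1$. Any other request by $w$ adds at most $C|\tau|$. Summing over all requests gives a drift of at most

$$2(g_1-\mu+C\zeta)\sum_x\omega(x)V_x+Cn .$$

The time derivative of $\omega$ cancels the term $g_1-\mu$. Thus $\Pi$ has drift at most $C\zeta\Pi+Cn$, with $C$ independent of $\zeta$.

An abort introduces at most two edges: the closing edge, and an edge bypassing the victim in its line. A path that uses a new edge begins and ends with old paths to their four endpoints. By $V_a^2\le\Pi_\tau$, such paths contribute at most $16\Pi_\tau$. Hence a detection multiplies $\Pi$ by at most 17. For small $\zeta$, it follows that $\Pi\le n^{1+\alpha/2}$ w.h.p. (we may assume $\alpha<1$).

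A ball of radius $r$ in $\tau$ contains at most $C\zeta^{-r-1}\sqrt{\Pi_\tau}$ tokens. The tokens in (i) lie within distance $\delta\ln n+k$ of their root. The tokens in (ii) lay within that distance of the victim or of the process that closed the cycle, since processes that commit in a cascade have residual zero. Taking $\delta$ small proves both claims. ■

The second lemma shows that a sufficiently large and deep accumulation of waiting processes stops the system.

**Lemma 5.** *Fix $\varepsilon>0$, and let $\sigma_\varepsilon$ be the first time that $p_n<\varepsilon$. There are positive constants $c_1,C_1,\delta_0$ with the following properties.*

*(i) W.h.p., at all times before $\sigma_\varepsilon$, at least $c_1n$ running processes hold a lock.*

*(ii) Let $N=N_n$ and $h=h_n\to\infty$ satisfy $C_1\ln(D/N)\le h\le\delta_0\ln n$. For any stopping time $\sigma\le(C_0-1)\ln n$, the probability that $N$ items have backlog at least $h$ at time $\sigma$, and yet $\sigma_\varepsilon>\sigma+h$, tends to zero.* ▲

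Proof: Consider a process that is running at an integer time $t$. If it holds a lock, it has a constant probability of making no request in $[t,t+2]$. Otherwise it has a constant probability of taking one free item in $[t,t+1]$ and making no further request until $t+2$. The clocks are independent, and every request finds a free item with conditional probability at least $1/2$. A Chernoff bound and a union bound over $t$ give (i). The interval $[0,1]$ is handled in the same way from the initial state.

For (ii), mark the $N$ items. Whenever a root requests a marked item, permanently mark all tokens in its tree. Let $\Omega$ be the sum of $2^{-\min(b(a),h)}$ over marked tokens. Initially $\Omega\le D2^{-h}$, and by Lemma 1 its drift is at most $C\Omega$.

Take $\delta_0\le1$ from Lemma 4 with $\alpha=0.1$. W.h.p., aborts add at most $n^{0.7}$ to $\Omega$ in total. So for a small constant $c_2$, we have $\Omega=o(n)$ for a period of length $c_2h$. During this period only $o(n)$ marked processes are running.

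Suppose $\sigma_\varepsilon$ does not occur in this period. While fewer than $c_1n/2$ items are marked, at least $c_1n/2$ running processes hold an unmarked item. A request by one of them for a marked item marks a new item. Hence the number of marked items dominates a linear birth process of constant rate, started from $N\to\infty$.

If $C_1$ is large, this number w.h.p. reaches $c_1n/2$ within time $c_2h/2$. From then on, unmarked running processes become marked at a total rate of order $n$. The number of marked processes would exceed $n$ after a bounded time, which is impossible. ■

We are now able to show that the constant $1/\gamma$ in Theorem 2 is sharp.

**Theorem 3.** *Let $\kappa<\kappa_c$, and let detections occur at the multiples of $T=\theta\ln n$, where $\theta>1/\gamma$ is fixed. There is a constant $C_0$ such that, under any choice of victims,*

$$\min_{t\le C_0\ln n}p_n(t)\to0\quad\text{in probability}.$$ ▲

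Proof: We follow a growing family of items descended from the first deadlock until Lemma 5 applies to it. Put

$$s=\ln z_*,\qquad v_1=z_*\rho'(z_*),\qquad v_2=-z_*\,(G/z)'(z_*).$$

Lemma 2 gives $v_2>v_1>0$. Take $C_0=\theta+2/(s(v_2-v_1))+2$. Fix $\varepsilon>0$, and stop at $\sigma_\varepsilon$. The constants $\xi,u,\xi',\eta,\alpha$ below are chosen in this order, with $u$ large and the others small.

*Step 1: the surrounding system.* Let $L=\lceil\sqrt{\ln n}\,\rceil$. If more than $n/\ln^{13}n$ items have backlog above $L$ at some time before $(C_0-1)\ln n$, then Lemma 5 finishes the proof. We therefore stop at such a time as well.

W.h.p. no item receives more than $\ln^2n$ requests. A waiting process has backlog at most that of the item it awaits. So at most $n/\ln^{10}n$ tokens have backlog above $L$. By Lemma 4(i), the hypotheses of Lemma 3 hold with $\beta_n=q_n=2\ln^{-10}n$.

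Consequently, at times $t\ge\xi\ln n$, each fixed tail sum of the coefficients of $\hat G$ is at least that of $G$, up to $o(1)$. The same relation holds between $\hat\rho=m(\hat P^-+\hat P(0))$ and $\rho$.

*Step 2: two reference processes.* Write $\rho(z)=\sum_{j\ge1}r_jz^j$. In the first reference process, every particle has a *gain*. At rate $r_j$ it produces a child whose gain is larger by $j$. The second reference process is a walk that jumps at rate 1 by $H-1$, where $H$ has generating function $G$.

Start with one particle of gain zero. The expected distribution of gains at time $u$ has generating function $e^{u\rho(z)}$. By Cramér's theorem, the expected number of particles with gain at least $v_1u$ is $e^{u(\gamma-sv_1)+o(u)}$. Similarly, the walk has displacement at least $-v_2u$ with probability $e^{u(sv_2-\gamma)+o(u)}$. In particular, $\gamma\ge sv_2>sv_1$.

After fixing $u$, we weaken both processes slightly. Replace $r_j$ by $\tilde r_j=(1-\xi')r_j1_{\{j\le1/\xi'\}}$, and let particles die at rate $\xi'<\nu\varepsilon/2$. Replace $H$ by zero if it exceeds $1/\xi'$, and also independently with probability $\xi'$.

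Let $M$ and $\pi$ be the above expectation and probability for the weakened processes. We can arrange that

$$M\ge e^{u(\gamma-sv_1-\xi)},\qquad \pi\ge e^{u(sv_2-\gamma-\xi)},\qquad e^{\xi u}\ge2,\qquad (2M)^\xi\ge8. \tag{8}$$

*Step 3: tags.* Choose $T_0\in[\xi\ln n,\xi\ln n+u)$ so that $i_0=(T-T_0)/u$ is an integer. Divide the time after $T_0$ into blocks $0,1,2,\dots$ of length $u$.

By Theorem 1(b), the first deadlock forms at a time bounded in probability. By Lemma 5(i), its number of items dominates a linear birth process of constant rate. So w.h.p. it contains $N_0=\lceil n^{3\alpha}\rceil$ items at time $T_0$. We *tag* $N_0$ of them. Let $N_i$ be the number of tags at the start of block $i$. We continue until $N_i\ge n^{1-\eta}$.

Each tag carries a gain, which is reset to zero at the start of each block. The *margin* of a tagged item is its backlog minus its gain. A tree is *eligible* if it has no tags and has at most $n^{2\alpha}$ tokens of backlog at most $L$. Tags evolve by three rules.

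- A tag is erased when its item becomes free.
- A tree loses all its tags if its root requests an item in a frozen or tagged component, including its own. We call this a *collision*.
- Any request for a tagged item $x$ erases its tag. If the requesting tree is eligible, the old tag offers child tags. One goes to $x$, with gain increment $y'$. One goes to each item $x'$ of that tree with $b(x')\le L$, with increment $b(x')-1$.

While there are at most $Cn^{1-\eta}$ tags, only a fraction $O(\ln^{-10}n)$ of the tokens lie in frozen or ineligible components. Indeed, by Lemma 4(i) and the Cauchy–Schwarz inequality, tagged trees contain $O(n^{1-(\eta-\alpha)/2})$ tokens of backlog at most $L$. The other ineligible trees contain at most $n^{1-\alpha}$ such tokens. Step 1 accounts for the tokens of larger backlog.

By Lemma 3(i), a tagged item is therefore requested at rate $\nu p_n+o(1)$. Its offer rates, indexed by increment, have generating function

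$$\hat G^-+\nu p_nU+o(1)=\hat\rho+\nu p_n+o(1).$$

By Step 1, the tail sums of the offer rates for positive increments dominate those of $(\tilde r_j)$. We can thus discard offers, and lower their increments, at random so that increment $j\ge1$ is accepted at rate exactly $\tilde r_j$. We accept increment zero at a rate exactly $\xi'$ below the request rate.

Apart from the first two rules, tag counts now have the same drift as particle counts in the weakened reference process. The margin of a child is at least that of its parent.

At the end of each block we keep only tags of gain at least $v_1u$. For blocks $i\ge i_0$, we also require a margin of at least $h_i-v_2u$, where

$$h_i=(1-\xi)v_1ui_0-(v_2-v_1)u\,(i-i_0).$$

The processes that account for the gains before $T$ are not on the cycle. So after the detection at $T$, every tagged item has backlog at least $v_1ui_0$. By induction, tagged items have backlog at least $h_i$ at the start of every block $i\ge i_0$. Later detections do not affect tagged trees.

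*Step 4: no tree has too many tags of small margin.* Let $f(t,j)$ be the expected number of reference particles that end the current block with gain at least $v_1u$, starting from one particle of gain $j$ at time $t$.

Consider the descendants of at most $S$ tags present at the start of a block, where $S\ge N_0$. Apart from erasures under the first two rules, the sum of $f$ over these descendants is a martingale. Their number has drift at most $C$ times itself. Both quantities have jumps $O(n^{2\alpha})$, and quadratic variation rate at most $Cn^{2\alpha}$ times the number of descendants.

By Freedman's inequality, with probability at least $1-n^{-3}$ there are at most $CS$ descendants throughout the block, and at most $2MS$ are kept. A union bound gives the following w.h.p. Every tag present at the start of a block has at most $CN_0(2M)^r$ descendants during the block $r$ places later. The same bound holds for the initial set of tags as a whole.

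Put $\beta=\ln(2M)/(v_1u)$. We claim that for $h\ge0$,

$$\text{an unfrozen tree has at most } CN_0e^{\beta h}\text{ tags of margin at most }h. \tag{9}$$

Let $x$ carry such a tag during block $i$, and put $r=\lfloor h/(v_1u)\rfloor+1$. If $r\ge i$, then (9) follows from the bound on the total number of tags.

Otherwise, let $x_0$ carry the ancestor of this tag at the start of block $i-r$. Let $w_0$ be the parent of $x_0$ at that time, and let $w_1$ be the next process to request $x_0$. All later gains along this lineage are accounted for by residuals of $w_1$ and of processes below it. These processes cannot run before $w_0$ commits. The total gain since then exceeds $b(x)$, so $w_0$ has committed.

At that commit the subtree of $w_1$ was detached. By the eligibility and collision rules, all its tags descended from the tag on $x_0$. By the same rules, the tree carrying the lineage has acquired no other tags since. It therefore has at most $CN_0(2M)^r$ tags, which proves (9).

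*Step 5: growth in one block.* We claim that, except with probability $O(\ln^{-10}n)$ per block,

$$N_{i+1}\ge MN_i/2\quad(i<i_0),\qquad N_{i+1}\ge M\pi N_i/2\quad(i\ge i_0). \tag{10}$$

Consider $i\ge i_0$. Assume that, for a constant $c_3>0$,

$$h_i\ge c_3\ln n,\qquad N_i\ge n^{c_3}N_0e^{\beta h_i}. \tag{11}$$

Step 6 verifies this by induction. Let $g(t,r)$ be the probability that the weakened walk, started from $r$ at time $t$, stays positive and ends the block at or above $h_i-v_2u$. This function is nondecreasing in $r$ and vanishes for $r\le0$. Define

$$Z(t)=\sum_{\text{tags}}f(t,\text{gain})\,g(t,\text{margin}).$$

At the start of the block, $Z\ge(1-o(1))M\pi N_i$. At the end, $Z=N_{i+1}$.

A request is a collision with probability $O(\ln^{-10}n)$. So the expected loss of $Z$ through collisions is $O(N_i\ln^{-10}n)$.

With these losses added back, $Z$ is a submartingale. For births, this holds because they have the reference rates and do not lower margins. For requests by the root of a tagged tree, it holds by Step 1: the backlog of the requested item dominates the weakened $H$, even when collisions are counted as backlog zero.

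A birth changes $Z$ by $O(n^{2\alpha})$. For a request by the root of a tagged tree, note that

$$1-g(t,r-1)\le\Pr\big(\text{Poisson}(u)\ge r-h_i\big)\le Ce^{-2\beta(r-h_i)} .$$

Together with (9), this bounds the jump by $CN_0e^{\beta h_i}$. By (11), every jump is therefore at most $N_in^{-c_4}$ for some $c_4>0$.

The expected sum of the absolute jumps in the block is $O(N_i)$. So the martingale part has variance $O(N_i^2n^{-c_4})$. Chebyshev's inequality for this part and Markov's inequality for the collision losses give (10). For $i<i_0$ the tags are frozen, and the same proof applies with $g=1$.

*Step 6: conclusion.* By (8) and (10),

$$N_{i_0}\ge N_0(M/2)^{i_0}\ge2^{i_0}N_0e^{\beta h_{i_0}},\qquad \ln N_{i_0}+sh_{i_0}\ge(\theta\gamma-O(\xi))\ln n .$$

In every later block, $\ln N_i$ rises by at least $u(s(v_2-v_1)-3\xi)>0$, while $sh_i$ falls by $us(v_2-v_1)$. This preserves the second inequality in (11). It also shows that $N_i$ reaches $n^{1-\eta}$ before time $(C_0-1)\ln n$.

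The sum $\ln N_i+sh_i$ loses at most $3\xi u$ per block. It therefore stays above $(\theta\gamma-O(\xi))\ln n$. Since $N_i\le D$ and $\theta\gamma>1$, a small enough $\xi$ gives

$$h_i\ge\frac{\theta\gamma-1}{2s}\ln n$$

throughout. This is the first inequality in (11).

There are $O(\ln n)$ blocks. So w.h.p., unless we have already stopped, we obtain $n^{1-\eta}$ items with at least this backlog. If they are obtained before $T$, their backlogs are infinite.

Apply Lemma 5(ii) with $h=\min\{\delta_0,(\theta\gamma-1)/(2s)\}\ln n$. Its hypothesis holds when $\eta$ is small. Thus $\sigma_\varepsilon\le C_0\ln n$ w.h.p., and $\varepsilon$ was arbitrary. ■

Theorems 2 and 3 have the following consequence.

**Corollary 1.** *Let $\kappa<\kappa_c$, and let detection have period $\theta\ln n$ with $\theta$ in the nonempty interval $(1/\gamma,1/\kappa)$. The running fraction is $p_*+o(1)$ just before the first detection, and that detection removes every deadlock. Nevertheless, the running fraction subsequently falls to $o(1)$ within time $O(\ln n)$.* ▲

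Proof: Combine Lemma 2, Theorem 2(b) and Theorem 3. ■

Table 1 evaluates the formulas for $k=2$, at $z_*=1.1$, $1.25$ and $1.4$. Time is measured in mean step lengths.

| $n/D$ | Running fraction $p_*$ | Deadlock rate $\lambda$ | Critical period $(\ln n)/\gamma$ | $(\ln n)/\kappa$ |
|---|---|---|---|---|
| 0.151 | 0.917 | 0.0063 | $12\ln n$ | $13.2\ln n$ |
| 0.264 | 0.842 | 0.0208 | $6\ln n$ | $7.58\ln n$ |
| 0.306 | 0.806 | 0.0296 | $4.5\ln n$ | $6.53\ln n$ |

Table 1: Critical detection interval versus load ($k=2$)

## 5 Conclusion

In the model studied here, the locking protocol determines both the law of deadlock formation and the time available for resolution. Above an explicit load, no detection schedule prevents thrashing. Below it, the critical detection frequency is $\gamma/\ln n$. If a detection costs $2n^2$ messages, as in [1], the corresponding message rate is $2\gamma n^2/\ln n$. The deadline is set by the waiting chains that a deadlock leaves behind, and it can pass before throughput shows any sign of trouble.

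Several questions remain. The reduction to equation (2) uses the balanced start and the commit upon the last grant, and we have not extended it to a separate commit step, shared locks or skewed access. Theorems 2 and 3 do not cover $\theta=1/\gamma$ or $\kappa=\kappa_c$. We have not studied recovery after a collapse, or the stationary regime at fixed $n$. Finally, the results are asymptotic, and finite-size corrections would be needed before the thresholds could be used to tune a small system.
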